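\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}

\begin{document}
\title{A Short Optimality Proof for Confidential Multi-hop Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algorithm of Sarikaya, Koksal and Ercetin for flow
control and scheduling in multihop networks with untrusted relays.
Their main theorem gives utility within $O(1/H)$ of the optimum and
average backlog $O(H)$, where $H$ is a control parameter. We give a
short, self-contained proof for i.i.d.\ channel rates with finite
second moments and bounded admissions. The usual reduction to
stationary randomized policies is replaced by one application of the
law of large numbers. The backlog bounds require some feasible policy
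to meet the flow constraints strictly, which is less than the original
proof assumes. An example with logarithmic utility shows that this
requirement cannot simply be omitted. Finally, we extend the proof to
infrequent queue updates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A source that cannot trust its relays can still communicate
confidentially if it mixes its message with random bits and lets no
relay observe too much of the result. In a diamond network with two
relays, for example, half of the transmitted bits can be confidential
if each relay sees only half of the traffic. Sarikaya, Koksal and
Ercetin~\cite{SKE} gave a dynamic algorithm that enforces such limits
in a general fading network. Their main result
\cite[Theorem~2]{SKE} states that it is nearly optimal and keeps the
queues stable. In this paper, we give a simpler proof of that result.

The standard proof of a theorem of this kind has two parts. The first
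shows that the optimum over all policies can be approached by
randomized policies that see only the current channel state. The
second compares the algorithm with these policies through a quadratic
Lyapunov function. The first part is there to make the decisions of
the competing policy independent of the queues of the algorithm.

To see why the first part can be left out, freeze the queue lengths
at an arbitrary vector and regard them as prices. In any block, no
policy earns more at these prices than the max-weight schedule does.
The max-weight earnings are i.i.d., so their mean bounds the long-run
earnings of every policy. That mean is also exactly what our scheduler
expects to earn whenever its queues equal the frozen vector. The
algorithm can therefore be compared with any policy directly. This has
the following consequences.

\noindent{\bf (a)} The utility bound and both backlog bounds follow
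from one inequality. We construct no auxiliary policy and use no
convexity or compactness of a rate region, no optimal solution, and no
strong duality. The whole proof is Appendix~\ref{app:main}.

\noindent{\bf (b)} The proof in~\cite{SKE} assumes bounded rates and
slack in the constraints at the \emph{optimal} admission rates. We
need only finite second moments. The utility bound needs no slack, and
the backlog bounds need slack in the flow constraints at \emph{some}
feasible point. As in~\cite{SKE}, channels are i.i.d.\ and admissions
are bounded.

\noindent{\bf (c)} Under the same assumptions, the result on
infrequent queue updates \cite[Theorem~3]{SKE} takes one further
application of the Cauchy--Schwarz inequality.

The slack assumption appears in the proof of \cite[Theorem~2]{SKE} but
not in its statement. We show on the diamond network that the backlog
claim can fail without it.

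\section{Related Work}
\label{sec:related}

The quadratic analysis of max-weight scheduling is due to Tassiulas
and Ephremides~\cite{TE}. Its extension to utility maximization, the
drift-plus-penalty method, is developed in~\cite{GNT,NeelyBook}. The
proof in~\cite{SKE} quotes from~\cite{GNT} both the existence of an
optimal stationary policy and the Lyapunov optimization theorem.

The simplest earlier treatment that we know is Neely's
\cite[Section~II]{NeelySimple}. It forms the convex set of one-slot
expectations of randomized policies, takes an optimal point in its
compact closure, and approaches that point by randomized policies. The
equality of this optimum with the optimum over all policies is quoted
from~\cite{NeelyBook}. A proof of such a reduction, by sampling a
policy at a random time and passing to a conditional distribution, is
given in \cite[Theorem~6 and Lemma~2]{NeelyCap}. We keep the squaring
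and telescoping step of these works unchanged. Our saving is that all
the steps just listed are replaced by inequality~\eqref{eq:frozen}.

Treating queues as prices is also well established; see~\cite{Ribeiro}
for stochastic dual methods in wireless networks. Huang and
Neely~\cite{HN} obtain utility and backlog bounds from the dual
function, for Markov channels with countably many states. They connect
that function to the optimal value by convexification,
Carath\'eodory's theorem and strong duality. The closest precedent for
our comparison is in online allocation, where Balseiro, Lu and
Mirrokni \cite[Proposition~1]{BLM} bound the hindsight optimum under
fixed budgets by weak duality alone. Inequality~\eqref{eq:frozen} is a
long-run form of that idea. Thus neither ingredient of our proof is
new. Our contribution is to show that the two suffice for the theorem
of~\cite{SKE}, including its backlog bounds, and to clarify the
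hypothesis that those bounds need.

\section{System Model}
\label{sec:model}

We use the model of~\cite{SKE}. The network is finite, with sources
$S$, links $L$, and a set $E$ of untrusted relays. Source $s$ sends
commodity $s$ through the relays to its destination, and the commodity
never returns to $s$. The vectors $R(t)=(R_{ij}(t))_{(i,j)\in L}$ of
nonnegative link rates are i.i.d.\ over blocks $t=0,1,\ldots$

A \emph{schedule} $\sigma$ specifies a set of simultaneously active
links and a commodity for each of them. It is chosen from a fixed
finite set. The flow $\mu_{ij}^s$ equals $R_{ij}$ if $\sigma$ assigns
commodity $s$ to link $(i,j)$, and is zero otherwise. Relay $j\in E$
learns $f_j^s$ bits of commodity $s$ by receiving or overhearing it.
We use only that $f_j^s$ is a function of $(\sigma,R)$ with
$0\le f_j^s\le\sum_iR_{ij}$.

In block $t$, source $s$ admits $A_s(t)$ encoded bits, of which a
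fixed fraction $\alpha_s\in(0,1]$ is confidential. The aggregate
utility of an admission vector $A$ is
\[
U(A)=\sum_{s\in S}U_s(\alpha_sA_s).
\]
Each $U_s$ is continuous, with the value $-\infty$ permitted at zero
so as to include the logarithm.

A \emph{policy} is a random sequence of admissions and schedules. As
in~\cite{SKE}, the benchmark policies are ergodic: the time averages
of $A_s$, $\mu_{ij}^s$ and $f_j^s$ converge almost surely to constants
$x_s$, $\bar\mu_{ij}^s$ and $\bar f_j^s$. We allow them to depend on
future channel states.

\section{Multihop Control under a Confidentiality Constraint}
\label{sec:control}

Let $U^*$ be the supremum of $U(x)$ over \emph{feasible} policies,
that is, ergodic policies satisfying
\begin{align}
\sum_i\bar\mu_{si}^s-x_s&\ge0, \label{eq:c1}\\
\sum_j\bar\mu_{ij}^s-\sum_j\bar\mu_{ji}^s&\ge0, \label{eq:c2}\\
(1-\alpha_s)x_s-\bar f_j^s&\ge0. \label{eq:c3}
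\end{align}
These are imposed for every $s\in S$, with \eqref{eq:c2} at every
relay $i$ that can receive commodity $s$ and \eqref{eq:c3} at every
$j\in E$. Constraint~\eqref{eq:c3} keeps the leakage at or below the
randomization rate.\footnote{Its interpretation as
information-theoretic secrecy is a separate coding result
\cite[Theorem~1]{SKE}, which we neither use nor reprove.} We take
$U^*>-\infty$, since otherwise the bounds to be proved are vacuous.
Our assumptions are as follows.
\begin{enumerate}
\item[A1.] $\E{R_{ij}(t)^2}<\infty$ for every link.
\item[A2.] Admissions are chosen from $[0,A_s^{\max}]$, where
$0<A_s^{\max}<\infty$. We write $\bar U=\max_AU(A)$.
\item[A3.] Some feasible policy, of utility $U^\circ>-\infty$,
satisfies \eqref{eq:c1} and \eqref{eq:c2} with slack at least
$\delta>0$.
\end{enumerate}
All three follow from the assumptions made in \cite[Appendix~B]{SKE},
where rates and admissions are uniformly bounded and A3 is taken to
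hold with $U^\circ=U^*$.\footnote{That proof also uses slack in
\eqref{eq:c3}, although the corresponding inequality is printed there
with the opposite sign.} Assumption A1 also admits the unbounded rates
of Rayleigh fading.

Each constraint has a queue, initially empty. With all terms on the
right evaluated at block $t$,
\begin{align*}
Q_s(t+1)&=\Big[Q_s-\sum_i\mu_{si}^s\Big]^++A_s,\\
Q_i^s(t+1)&=\Big[Q_i^s-\sum_j\mu_{ij}^s\Big]^++\sum_j\mu_{ji}^s,\\
Z_j^s(t+1)&=\big[Z_j^s+f_j^s-(1-\alpha_s)A_s\big]^+.
\end{align*}
We set $Q_s^s=Q_s$, and $Q_j^s=0$ if node $j$ keeps no queue for $s$.

\medskip
\noindent{\bf Control Algorithm (Algorithm 1 of~\cite{SKE}):} Fix
$H>0$. The following decisions are made in each block, with ties
broken by any causal rule.
\begin{enumerate}
\item[\bf (1)] {\bf Flow control:} $A_s(t)$ maximizes
\[
HU_s(\alpha_sA_s)-\Big(Q_s(t)-(1-\alpha_s)\sum_{j\in E}Z_j^s(t)\Big)A_s.
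\]
\item[\bf (2)] {\bf Scheduling:} Given $R(t)$, the schedule
$\sigma(t)$ maximizes
\[
\sum_{s,(i,j)}\big(Q_i^s(t)-Q_j^s(t)\big)\mu_{ij}^s
-\sum_{s,\,j\in E}Z_j^s(t)f_j^s.
\]
\end{enumerate}

\begin{theorem}
\label{thm:main}
Under A1 and A2, there is a constant $B>0$ such that, for all $H>0$
and $T\ge1$,
\begin{equation}
\frac1T\sum_{t<T}\E{U(A(t))}\ge U^*-\frac BH. \label{eq:utility}
\end{equation}
If A3 also holds, there are $\epsilon_1,\epsilon_2>0$ such that, for
all $T\ge1$,
\begin{align}
\frac1T\sum_{t<T}\sum_s\E{Q_s(t)}
&\le\frac{B+H(\bar U-U^*)}{\epsilon_1}, \label{eq:source}\\
\frac1T\sum_{t<T}\sum_{s,i}\E{Q_i^s(t)}
&\le\frac{B+H(\bar U-U^*)}{\epsilon_2}. \label{eq:relay}
\end{align}
The constants $\epsilon_1,\epsilon_2$ are independent of $H$ if
$U^\circ=U^*$ or $U^*<\bar U$. Whenever A3 holds, the two left-hand
sides add up to at most $(B+H(\bar U-U^\circ))/\delta$.
\end{theorem}

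We prove the theorem in Appendix~\ref{app:main}. Letting
$T\to\infty$ gives the three inequalities of \cite[Theorem~2]{SKE}.

Allowing $U^\circ<U^*$ matters. If \eqref{eq:c1} is strict and
$x_s<A_s^{\max}$, then $x_s$ can be raised without violating any
constraint. For strictly increasing utilities, slack at the optimum
therefore forces every source to admit at its maximum rate.
Theorem~\ref{thm:main} also covers congested networks, in which
$U^*<\bar U$.

\section{Infrequent Queue Length Updates}
\label{sec:stale}

Suppose now that the queues are reported only once every $K$ blocks.
In block $t$ the scheduler uses their values at block
$K\lfloor t/K\rfloor$, and flow control is unchanged.

\begin{theorem}
\label{thm:stale}
Each conclusion of Theorem~\ref{thm:main} holds for this algorithm,
under the same assumptions, with $B$ replaced by $B+4B(K-1)$.
\end{theorem}

The proof is in Appendix~\ref{app:stale}. This recovers
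\cite[Theorem~3]{SKE}, with $B'=4B$ in the notation used there.

\section{The Role of Slack}
\label{sec:slack}

Assumption A3 typically holds once the confidentiality constraints can
be met strictly. Specifically, suppose that a feasible policy has all
$x_s>0$ and satisfies \eqref{eq:c3} strictly. Suppose also that the
network may idle without leakage, and that every data queue has a path
through relays to its destination whose links have positive mean rates
and can each be scheduled alone for that commodity. Run the given
policy in the even blocks. In the odd blocks, admit nothing and
activate single links at random, just often enough to add a mean flow
$\eta$ along each path. Every flow constraint gains slack $\eta$,
while the added leakage is $O(\eta)$. Hence A3 holds for small $\eta$.

At the boundary of the secrecy region, the backlog bound can fail.
Consider the diamond network with links $(s,1)$, $(s,2)$, $(1,d)$,
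$(2,d)$ and $E=\{1,2\}$. There are five equally likely channel states.
In four of them one link has rate $1$ and the others have rate $0$,
and in the fifth all rates are $0$. Each link can be scheduled, and
nothing is overheard, so $f_j^s=\mu_{sj}^s$. Take $\alpha_s=1/2$,
$A_s^{\max}=1$ and $U_s=\log$, which up to an additive constant is the
utility simulated in~\cite{SKE}. Always using the available link and
admitting at rate $2/5$ is feasible. Thus $U^*$ is finite, and the
confidential rate $1/5$ is one allowed by \cite[Theorem~1]{SKE}.

\begin{proposition}
\label{prop:diamond}
In this network, for every $H>0$, the control algorithm has
$Q_s(t)\to\infty$ almost surely. In particular, the left-hand side of
\eqref{eq:source} tends to infinity.
\end{proposition}

The proof is in Appendix~\ref{app:diamond}.

\section{Conclusion}

We proved the performance bounds of~\cite{SKE} by comparing the
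algorithm directly with an arbitrary feasible policy. For i.i.d.\
channels with finite second moments and bounded admissions, one
inequality gives the utility bound and, when the flow constraints can
be met with slack, the backlog bounds. The diamond network shows that
feasibility alone does not guarantee a finite average backlog.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Collect all the queues in a vector $\Theta$, and their arrivals and
offered services in nonnegative vectors $a$ and $b$. For $Z_j^s$ these
are $f_j^s$ and $(1-\alpha_s)A_s$. Separate the terms due to
scheduling from those due to admission by writing
\[
b-a=g(\sigma,R)-PA,
\]
where $PA$ has entry $A_s$ at $Q_s$, entry $0$ at $Q_i^s$, and entry
$-(1-\alpha_s)A_s$ at $Z_j^s$. Then flow control maximizes
$HU(A)-\Theta\cdot PA$, and scheduling maximizes $\Theta\cdot g$. With
$|\cdot|$ the Euclidean norm, put
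\[
B=\tfrac12\,\E{\max_{A,\sigma}\big(|a|^2+|b|^2\big)}.
\]
By A1 and A2, $B$ is finite and each $\Theta(t)$ is square integrable.

\emph{Comparison.} Fix any feasible policy with $U(x)>-\infty$. Let
$\sigma'(t)$ be its schedules and $\bar g$ its time average of $g$.
The left-hand sides of \eqref{eq:c1}--\eqref{eq:c3} form the vector
$e=\bar g-Px\ge0$. For each fixed vector $\theta$,
\begin{align}
\theta\cdot\bar g
&=\lim_{T\to\infty}\frac1T\sum_{t<T}\theta\cdot g(\sigma'(t),R(t))
\nonumber\\
&\le\E{\max_\sigma\theta\cdot g(\sigma,R(0))}, \label{eq:frozen}
\end{align}
by bounding each term by its maximum over $\sigma$ and applying the
strong law of large numbers to these i.i.d.\ maxima.

Now run the algorithm, and write $g(t)=g(\sigma(t),R(t))$. Since
$R(t)$ is independent of $\Theta(t)$, the right-hand side of
\eqref{eq:frozen} is the conditional mean of $\Theta(t)\cdot g(t)$
given $\Theta(t)=\theta$. Hence
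\begin{equation}
\E{\Theta(t)\cdot g(t)}\ge\E{\Theta(t)\cdot\bar g}. \label{eq:sched}
\end{equation}
Flow control could have chosen $A=x$, so
\[
HU(A(t))-\Theta(t)\cdot PA(t)\ge HU(x)-\Theta(t)\cdot Px.
\]
As $U\le\bar U$, this also shows that $U(A(t))$ is integrable. Taking
expectations and adding \eqref{eq:sched} gives
\begin{multline}
\E{\Theta(t)\cdot(b(t)-a(t))}\\
\ge\E{e\cdot\Theta(t)}-H\,\E{U(A(t))-U(x)}. \label{eq:compare}
\end{multline}

\emph{Summation.} Every coordinate satisfies
$0\le\Theta_k(t+1)\le[\Theta_k-b_k]^++a_k$. The square of the last
expression is at most $(\Theta_k-b_k)^2+2\Theta_ka_k+a_k^2$. Therefore
\[
\tfrac12\E{|\Theta(t+1)|^2-|\Theta(t)|^2}
\le B-\E{\Theta(t)\cdot(b(t)-a(t))}.
\]
Insert \eqref{eq:compare} and average over $t<T$. The left-hand side
telescopes to a nonnegative number, because $\Theta(0)=0$. We
obtain\footnote{A nonempty initial state adds $|\Theta(0)|^2/(2T)$ on
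the right, which does not affect the limits as $T\to\infty$.}
\begin{equation}
\frac1T\sum_{t<T}\E{e\cdot\Theta(t)}
\le B+\frac HT\sum_{t<T}\E{U(A(t))-U(x)}. \label{eq:master}
\end{equation}

\emph{The three bounds.} The left-hand side of \eqref{eq:master} is
nonnegative, so taking the supremum of $U(x)$ over feasible policies
proves \eqref{eq:utility}. For the policy in A3, \eqref{eq:master}
gives
\[
\frac\delta T\sum_{t<T}\mathbb{E}\Big[\sum_sQ_s(t)+\sum_{s,i}Q_i^s(t)\Big]
\le B+H(\bar U-U^\circ).
\]
This is the last assertion of the theorem. It implies
\eqref{eq:source} and \eqref{eq:relay} with
$\epsilon_1=\epsilon_2=\kappa\delta$, for any
\[
0<\kappa\le\frac{B+H(\bar U-U^*)}{B+H(\bar U-U^\circ)}.
\]
For all $H$ at once, we may take $\kappa=1$ if $U^\circ=U^*$, and
$\kappa=(\bar U-U^*)/(\bar U-U^\circ)$ if $U^*<\bar U$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:stale}}
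\label{app:stale}

Only \eqref{eq:sched} changes. The reported vector
$\hat\Theta(t)=\Theta(K\lfloor t/K\rfloor)$ is independent of $R(t)$,
so \eqref{eq:frozen} gives
$\mathbb{E}[\hat\Theta(t)\cdot(g(t)-\bar g)]\ge0$.

Write $\|X\|=(\mathbb{E}|X|^2)^{1/2}$. Queue $k$ moves by at most
$\max(a_k,b_k)$ in one block, so
$\|\Theta(t)-\hat\Theta(t)\|\le(K-1)\sqrt{2B}$. Since $g$ is the value
of $b-a$ at $A=0$ and $a,b\ge0$, we have
$\|\max_\sigma|g(\sigma,R(t))|\|\le\sqrt{2B}$. Thus
$\|g(t)\|\le\sqrt{2B}$, and \eqref{eq:frozen} with $\theta=\bar g$
gives $|\bar g|\le\sqrt{2B}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E{\Theta(t)\cdot(g(t)-\bar g)}
&\ge-\|\Theta(t)-\hat\Theta(t)\|\,\|g(t)-\bar g\|\\
&\ge-4B(K-1).
\end{align*}
Using this in place of \eqref{eq:sched} adds $4B(K-1)$ to $B$ in
\eqref{eq:master}, and the bounds follow as before.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:diamond}}
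\label{app:diamond}

In one block, the increment of $Q_s$ is at least
$A_s-\mu_{s1}^s-\mu_{s2}^s$, and that of $Z_j^s$ is at least
$\mu_{sj}^s-A_s/2$. Hence $Y=Q_s+Z_1^s+Z_2^s$ never decreases. Flow
control chooses
\[
A_s=\frac{H}{\max(H,p)},\qquad
p=Q_s-\frac{Z_1^s+Z_2^s}{2}=\frac{3Q_s-Y}{2}.
\]
Call a block \emph{dead} if all its rates are zero. Almost surely
there are arbitrarily long runs of dead blocks, and we fix such a
sample path.

Let $m\ge H$. While $Q_s\le m$ we have $A_s\ge H/m$, so a run of more
than $m^2/H$ dead blocks takes $Q_s$ above $m$. Since $m$ is arbitrary
and $Y\ge Q_s$ is nondecreasing, $Y\to\infty$.

Given $m$, we thus have $Y\ge3(m+1)$ from some time on. After that
time, $Q_s\le m+1$ implies $p\le0$ and $A_s=1$. The service in a block
is at most $1$. So while $Q_s\le m+1$, the queue cannot decrease, and
it grows by $1$ in each dead block. From above $m+1$ it cannot fall to
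$m$ in one block. It therefore eventually stays above $m$, which
proves $Q_s(t)\to\infty$. Fatou's lemma gives $\E{Q_s(t)}\to\infty$,
and the time averages diverge as well. \hfill$\blacksquare$

\end{document}
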